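# Estimating Global Lyapunov Exponents: Sample Sizes of Tower Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Lyapunov exponents can be estimated from a noisy time series at ordinary nonparametric rates. We ask how much data the largest global exponent requires. We consider autoregressions of dimension $p\ge3$ driven by the fractional part of the state. The map is smooth on the unit cube with a uniformly invertible Jacobian, and the noise has a regular density which, modulo one, is bounded above and below. Writing $L_j$ for the $j$-fold iterated logarithm, we prove that the minimax risk lies between $c/L_k(n)$ and $L_{k'}(n)^{-c}$, where $k=\lfloor\log_2(p-1)\rfloor$ and $k'=\lfloor\log_2p\rfloor+1$. The worst-case sample size is therefore a tower of exponentials of height $\log_2p+O(1)$. The upper bound is attained by averaging estimated local exponents, and needs no spectral gap or irreducibility. Both bounds also hold for scalar autoregressions of order $p$ whose regression function varies with period $p$.

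## 1 Introduction

The sign of the largest Lyapunov exponent is the usual criterion for chaos in a noisy time series. The usual estimator fits the dynamics nonparametrically and multiplies the fitted Jacobians. Ellner et al. [1991] and McCaffrey et al. [1992] studied its convergence, and Whang and Linton [1999] and Shintani and Linton [2004] its limiting distribution, in each case for a fixed system. Lu and Smith [1997] found the bias and variance for products of a fixed length $\ell$, the *local Lyapunov exponents* (LLEs). One reason they gave for stopping at finite $\ell$ was the lack of any rule for how long a product must be to approximate the global exponent. They also singled out dimensions $p\ge5$ for further study.

We show that these two questions are closely connected. For the smooth, locally invertible systems modulo one described in Section 2, a single horizon works for all systems at once. The necessary horizon and sample size, however, are towers of exponentials of height $\log_2p+O(1)$. For $p\ge5$ no estimator has worst-case error of smaller order than $1/\log\log n$. For $p\ge9$ the barrier is $1/\log\log\log n$, and so on. Our upper and lower bounds differ by one level of the tower, or by two when $p$ is a power of two. They hold for vector autoregressions and for periodic scalar ones. For time-homogeneous scalar autoregressions modulo one we prove only the upper bound.

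The closest earlier work concerns the continuity of exponents of random matrix products. Furstenberg and Kifer [1983] treated the irreducible case. Bocker-Neto and Viana [2017] removed irreducibility in dimension two, and Malheiro and Viana [2015] extended this to Markov products. Avila et al. [2023] proved continuity for independent matrices in every dimension. Moduli of continuity at a fixed law have been given in dimension two by Tall and Viana [2020] and Tall [2026], and in higher dimensions, under conditions on the spectrum, by Liu and Viana [2026] and Barrientos [2026]. Duarte et al. [2019] showed that Hölder continuity can fail. The statistical problem needs a modulus that is uniform over a whole class of systems. We obtain one for Lipschitz Markov products in every dimension, and show that it cannot be log-Hölder in dimension four or more.

Section 2 defines the models and Section 3 the estimator. Section 4 bounds the bias of a finite horizon. Section 5 constructs the hard examples and states the final result.

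## 2 Lyapunov Exponents in Systems Modulo One

Let $\{X\}$ denote the vector of fractional parts of $X\in\mathbb R^p$. We observe $X_1,\dots,X_n$, where $X_0=0$ and
$$X_{t+1}=M(\{X_t\})+\epsilon_{t+1}.\tag{2.1}$$
Fix an integer $s\ge2$ and a constant $K$. Our assumptions are:

(i) the coordinates of the $\epsilon_t$ are i.i.d. with a fixed density $\phi$ having mean zero, finite variance and finite Fisher information, and $\sum_{j\in\mathbb Z}\phi(x+j)$ is bounded above and away from zero;

(ii) $M:[0,1]^p\to\mathbb R^p$ has $C^s$ norm at most $K$;

(iii) $\|(\nabla M)^{-1}\|\le K$ everywhere.

Gaussian noise satisfies (i). We do not require $M$ to be periodic, so the induced map modulo one may jump across the faces of the cube. The examples of Section 5 use this freedom.

The scalar version is
$$x_{t+1}=m_t(\{x_t\},\dots,\{x_{t-p+1}\})+\epsilon_{t+1},\qquad m_{t+p}=m_t,\tag{2.2}$$
with zero initial values and scalar noise as in (i). Here each $m_t$ has $C^s$ norm at most $K$, and its derivative in the last argument is at least $1/K$ in modulus. We then let $X_t$ be a block of $p$ observations and measure time in blocks.

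In both models $Y_t=\{X_t\}$ is a Markov chain whose transition density is bounded above and below. The one-step Jacobian is a Lipschitz function $G(Y_t,Y_{t+1})$, bounded together with its inverse. In (2.2) it is a product of $p$ companion matrices. With expectations taken for the stationary chain, put
$$J_\ell=G(Y_{\ell-1},Y_\ell)\cdots G(Y_0,Y_1),\qquad \gamma_\ell=\ell^{-1}\mathrm E\log\|J_\ell\|,\qquad \lambda=\lim\gamma_\ell=\inf\gamma_\ell .\tag{2.3}$$
Thus $\gamma_\ell$ is the mean of the largest LLE and $\lambda$ is the largest global exponent. For either class of systems, define
$$B_\ell=\sup(\gamma_\ell-\lambda),\qquad R_n=\inf_{\hat\lambda}\,\sup\mathrm E|\hat\lambda-\lambda|,$$
the suprema being over the class. Let $L_0(x)=x$ and $L_{j+1}(x)=\log L_j(x)$. The letters $c,C$ denote positive constants depending only on the class.

## 3 Estimation by Local Linear Regression

Divide the cube into subcubes of side $b=1/\lceil n^{1/(4p+8)}\rceil$. In each subcube regress $X_{t+1}$ linearly on $Y_t$, and use the slope to estimate $\nabla M$ there. For (2.2), regress each observation on its $p$ lags in the same way, separately for each season. Cut the series into disjoint stretches of length $\ell=\lfloor c_0\log n\rfloor$ and average their estimated largest LLEs. Let $\hat\lambda$ be this average, truncated to a fixed interval containing all possible values of $\lambda$.

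Centre the regressors in each subcube and divide them by $b$. The Gram matrix then has expectation between $cnb^pI$ and $Cnb^pI$. Its entries have variance at most $Cn$, by geometric mixing. So do the sums of regressors times noise, which are martingales.

By Chebyshev's inequality, all these quantities are within $n^{3/4}$ of their means, except with probability $Cb^{-p}n^{-1/2}\le Cn^{-1/4}$. The Taylor remainder is at most $Cb^2$. Outside the exceptional event, the Jacobian is therefore estimated uniformly to within $C(b+n^{-1/4}b^{-p-1})\le Cb$.

Since $\|J_\ell\|\ge C^{-\ell}$, each LLE is then estimated to within $C^\ell b$. This is at most $n^{-c}$ if $c_0$ is small. The average of the true LLEs has mean square error at most $C\ell/n$ about $\gamma_\ell$. Hence
$$\mathrm E|\hat\lambda-\lambda|\le B_\ell+Cn^{-c}.\tag{3.1}$$
It remains to bound $B_\ell$.

## 4 The Bias of a Finite Horizon

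The notation of this section is independent of Section 3. Let $(Y_i)$ be any stationary Markov chain on $\mathcal Y=[0,1]^p$ with transition density between $1/K$ and $K$. Let $G:\mathcal Y^2\to GL_d(\mathbb C)$ be $K$-Lipschitz with $\|G^{\pm1}\|\le K$, and keep the definitions (2.3). Put $k=\lfloor\log_2d\rfloor$. We aim to show that, for some $C=C(d,p,K)$,
$$\gamma_\ell-\lambda\le\mu\quad\text{whenever}\quad 0<\mu\le\tfrac12\ \text{ and }\ L_k(\ell)\ge\mu^{-C}.\tag{4.1}$$

The argument has three parts. First, matrices that occur often enough can be inserted into a long product without appreciably raising its expected log-norm. Second, such insertions show that rare events cannot destroy the growth of a component that fills more than half of the space. Third, a component that fills at most half can be studied on its own, at the cost of one logarithm.

### 4.1 Almost Invariance of Expected Log-Norms

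An *$R$-norm* is a norm $T$ on $d\times d$ matrices such that $T/\|\cdot\|$ varies by a factor of at most $e^R$. We write $T^g(Z)=T(Zg)$. The next proof adapts the mistake-bound method of online learning (Littlestone [1988], Ben-David et al. [2009], Rakhlin et al. [2015]).

**Lemma 4.1** *Let $Q$ be a matrix function of $Y_0,\dots,Y_n$ with $|\log\|Q\||\le R$. Let $0<\varepsilon\le1$ and $\varepsilon R\ge C$. Call $i\ge1$ a jump if, for some $R$-norm $T$,*
$$|\mathrm E(\log T(Q)\mid Y_0,\dots,Y_i)-\mathrm E(\log T(Q)\mid Y_0,\dots,Y_{i-1})|>\varepsilon R.$$
*The expected number of jumps is at most $C\varepsilon^{-5}$.*

*Proof.* Normalize so that $\|\cdot\|\le T\le e^R\|\cdot\|$. Generate $Y_i$ by drawing two conditionally independent candidates and selecting one with a fair sign $\xi_i$. Call $i$ *active* if, for some $T_i$, the two candidates give conditional means of $v_i=\log T_i(Q)$ that differ by more than $\varepsilon R/2$. Label the candidates so that $\xi_i=1$ gives the larger mean.

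Since $|v_i|\le2R$, the probability that $i$ is active is at least $\varepsilon/8$ times the probability that it is a jump. Consider the first $N$ active steps, and let $N'\le N$ be the number that actually occur. Summing over them,
$$\mathrm E\sum\xi_iv_i\ge\tfrac14\varepsilon R\,\mathrm EN'.$$

We predict the $v_i$ using a convex body $\mathcal C$, initially the ball of radius $e^R$. The prediction is $\hat v_i=\log\sup_{\mathcal C}T_i$. If $\hat v_i>v_i+\varepsilon R/8$, we make a *record*, consisting of the rank of $i$ among the active steps and the value $\tilde v_i$ of $v_i$ rounded up to a multiple of $\varepsilon R/16$. We then intersect $\mathcal C$ with $\{T_i\le e^{\tilde v_i}\}$.

The body always contains $Q$ and the ball of radius $e^{-2R}$. Each record multiplies its volume by at most $2d^2e^{-\varepsilon R/16}$, as one sees by comparing a slab with the double cone on a central section. So there are at most $H=C/\varepsilon$ records, and
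$$\sum|v_i-\hat v_i|\le\varepsilon RN'/8+4RH.$$

There are at most $(CN/\varepsilon)^H$ possible lists of records. For each fixed list, $\hat v_i$ is known before $\xi_i$ is drawn. Azuma's inequality and a union bound now give
$$\tfrac18\varepsilon\,\mathrm EN'\le4H+C\sqrt{NH\log(CN/\varepsilon)}.$$
For $N$ a large multiple of $\varepsilon^{-4}$ this yields $\mathrm EN'\le N/2$, so $N$ active steps occur with probability at most $1/2$. The same argument applies conditionally after each $N$ active steps. Their expected total is therefore at most $2N$. ∎

For $y,z\in\mathcal Y$, and powers of two $n$ and $N$, define
$$u^{(j)}_z(y,T)=\mathrm E\{\log T(G(Y_j,z)J_j)\mid Y_0=y\},\qquad u_{n,z}=\frac1n\sum_{j<n}u^{(j)}_z,$$
$$\Delta_{n,N}(y,y')=\int\sup_T\big|u_{n,z}(y',T^{G(y,y')})-u_{n,z}(y,T)\big|\,dz,$$
where the supremum is over $Nn$-norms.

**Lemma 4.2** *There is a function $\rho:\mathcal Y^2\to[1,\infty]$ with $\mathrm{Leb}\{\rho>s\}\le C/s$ for all $s$, such that*
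$$\Delta_{n,N}\le CN^2n\,(\rho/n)^{1/7}\quad\text{for all }n,N.\tag{4.2}$$

*Proof.* Put $\Delta^{(j)}_z=\sup_T|u^{(j)}_z(y',T^{G(y,y')})-u^{(j+1)}_z(y,T)|$. Then
$$\Delta^{(j)}_z\le CNn,\qquad \Delta_{n,N}\le\frac1n\sum_{j<n}\int\Delta^{(j)}_z\,dz+CN.$$
Apply Lemma 4.1 to $Q=G(Y_n,z)J_n$, with $R=CNn$ and the norms $T^{J_{i-1}^{-1}}$ at step $i$. When $\varepsilon n\ge C$ it gives
$$\sum_{j<n}\mathrm{Leb}\{\Delta^{(j)}_z>\varepsilon Nn\}\le C\varepsilon^{-5}.$$
Markov's inequality then gives $\mathrm{Leb}\{\Delta_{n,N}>\varepsilon Nn\}\le C\varepsilon^{-6}/n$. This bound is trivial when $\varepsilon n<C$.

Let $\rho$ be the supremum of $1$ and of the numbers $n\varepsilon^7/N$, taken over all powers of two $n,N,1/\varepsilon$ for which $\Delta_{n,N}>\varepsilon Nn$. Then (4.2) holds. Summing first over $n$ gives $\mathrm{Leb}\{\rho>s\}\le C\sum_{N,\varepsilon}\varepsilon/(Ns)\le C/s$. ∎

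We call $\rho$ the *rarity* of a transition. Choose $y_*$ with $\int\rho(y_*,w)^{1/2}dw\le C$, and put $H(w,y)=G(w,y)G(y_*,w)$. A *letter* is a point $(w,y,y',w')\in\mathcal Y^4$, which we identify with the matrix
$$H(w',y')^{-1}G(y,y')H(w,y).$$
This is the matrix of a loop at $y_*$. The rarity of the letter is the largest rarity of its five transitions. The square root of the rarity has bounded integral and the matrix is Lipschitz, so
$$\text{every point of }\mathcal Y^4\text{ is within }Cs^{-c}\text{ of a letter of rarity at most }s.\tag{4.3}$$

Choose $w(y)$ measurably to minimize $\rho(y)=\max\{\rho(y_*,w),\rho(w,y)\}$ within a factor of two, and write $H(y)=H(w(y),y)$. If $\rho(y)>2s\ge C$, then $\rho(w,y)>s$ for half of all $w$. Hence $\mathrm{Leb}\{\rho(y)>s\}\le C/s$.

The *observed letters* are $H(Y_{i+1})^{-1}G(Y_i,Y_{i+1})H(Y_i)$. Each has rarity above $s$ with probability at most $C/s$. The norms of their products differ from $\|J_\ell\|$ by a bounded factor.

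### 4.2 Orders of Magnitude

Suppose that (4.1) fails. Take a counterexample for each $C=1,2,\dots$ and pass to an ultrapower (see Goldblatt [1998]). We obtain one internal system in which $\gamma_\ell-\lambda>\mu$, although $L_k(\ell)\ge\mu^{-j}$ for every standard $j$.

Call a number *moderate* if it is at most $\mu^{-j}$ for some standard $j$. For the rest of this section:

- $x\lesssim y$, or $x=O(y)$, means that $|x|/y$ is moderate;
- $x\ll y$, or $x=o(y)$, means that $y/|x|$ is not moderate;
- $x\asymp y$ means $x\lesssim y\lesssim x$.

We shall reach a contradiction by proving $\gamma_\ell\le\lambda+o(1)$.

We use two standard principles. By *overspill*, an internal property that holds for all moderate integers holds up to some $N\gg1$, and one that holds for all $s\ll n$ holds for some $s\asymp n$. By *uniformity*, an internal set of numbers that are each $o(y)$ has supremum $o(y)$. A *slow* number is an $N\gg1$ taken small enough to preserve the finitely many relations of the form $N^jx\ll y$ needed in an argument.

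A *scale* is a power of two $n\gg1$. To it we attach the valuation ring and maximal ideal
$$\mathcal O_n=\{x:\log^+|x|\ll n\},\qquad\mathfrak m_n=\{x:\log(1/|x|)\gtrsim n\}.$$
The residue field $\mathbb F_n=\mathcal O_n/\mathfrak m_n$ is algebraically closed and has characteristic zero. If $t\lesssim n$, then $\mathcal O_t\subset\mathcal O_n$ and $\mathfrak m_n\subset\mathfrak m_t$. Long products obey the following rule.

**(P)** *Let $Z_1,\dots,Z_N$ be an internal sequence of matrices with $\sum\log(2+\|Z_i\|)\ll n$. Changing the factors modulo $\mathfrak m_n$ does not change their product modulo $\mathfrak m_n$. If all factors reduce into a subalgebra over $\mathbb F_n$, so does the product.*

To see this, lift a basis of the subalgebra. By uniformity, a single element of $\mathfrak m_n$ bounds all the errors in the factors and in the multiplication table. Telescoping multiplies it by only $e^{o(n)}$.

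We also use the *density theorem* of Burnside and Jacobson. An algebra over an algebraically closed field maps onto the product of the endomorphism algebras of any finitely many non-isomorphic, finite-dimensional simple modules.

### 4.3 Matrices That Can Be Inserted

Fix a letter $a$ of rarity at most $C$. Choose a moderate integer $q$ with the following property: if a ratio $\zeta$ of two eigenvalues of $a$ satisfies $|\zeta^j-1|\ll1$ for some moderate $j\ge1$, then $|\zeta^q-1|\ll1$. The product of one such $j$ for each ratio will do.

A *word* is a product of $q$ letters, and its rarity is the largest of theirs. It is *$n$-common* if its rarity is $\ll n$. We group the observed letters into words, so all lengths below are multiples of $q$. An observed word has rarity above $s$ with probability $O(1/s)$.

Fix a scale $\tau$. Call a matrix $h$ over $\mathcal O_\tau$ *absorbed* if
$$\int\sup_T\{u_{n,z}(y_*,T\vee T^h)-u_{n,z}(y_*,T)\}\,dz\ll\tau\tag{4.4}$$
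for every scale $n\asymp\tau$ and every $R\lesssim\tau$, where the supremum is over $R$-norms. The absorbed matrices form an $\mathcal O_\tau$-algebra. Indeed, scalars are absorbed, and with $T_1=T\vee T^{h'}$ both $T^{h+h'}$ and $T^{hh'}$ are at most $2(T_1\vee T_1^h)$.

Let $\mathcal H_\tau$ be the $\mathcal O_\tau$-algebra generated by $a^q$ and the matrices
$$a^{-i}g^{-1}g'a^i,\tag{4.5}$$
where $0\le i<q$ and $g,g'$ are letters of rarity $\ll\tau$ with $\|g-g'\|\ll1$. Each matrix (4.5) is a quotient of two $\tau$-common words.

**Lemma 4.3** *Every element of $\mathcal H_\tau$ is absorbed. Every $\tau$-common word is congruent modulo $\mathfrak m_\tau$ to an element of $\mathcal H_\tau$.*

*Proof.* Let $f$ be a generator, made of letters of rarity at most $s\ll\tau$, and let $N$ be slow. By Dirichlet's theorem there is $j\le(CN)^d$ such that the eigenvalues of $h=f^j$ have arguments at most $1/(dN)$ in modulus. We first show that $h$ is absorbed.

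Take distinct $i_1,\dots,i_d$ in $[0,N]$. Modulo the characteristic polynomial of $h$, express $x^{i_1},\dots,x^{i_d}$ in terms of $1,\dots,x^{d-1}$. Up to sign, the determinant is a Schur polynomial of degree at most $dN$ in the eigenvalues. Its coefficients are nonnegative integers and each monomial has argument at most one in modulus. Its modulus is therefore at least half that of any of its monomials.

By Cramer's rule, every $h^i$ with $0\le i\le N$ is a combination of $h^{i_1},\dots,h^{i_d}$ with coefficients at most $\exp O(N^{d+1})$. So, for any $R$-norm $T$ and any $Z\ne0$, the sequence $\psi(i)=\log T(Zh^i)$ is within $O(N^{d+1})$ of its maximum on $[0,N]$, except at fewer than $d$ points. Hence
$$\frac1N\sum_{i<N}\{\psi(i+1)-\psi(i)\}^+\le O(N^{d+1})+O(R/N)\ll\tau.\tag{4.6}$$
Applying (4.2) to each transition of the loop $h^i$ gives
$$\int\sup_T|u_{n,z}(y_*,T^{h^i})-u_{n,z}(y_*,T)|\,dz\lesssim N^{d+1}\tau(s/\tau)^{1/7}\ll\tau.$$
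Now average (4.6) over the random matrix $Z$ in the definition of $u_{n,z}$. The last display lets us replace each term by the term with $i=0$, and this proves (4.4) for $h$.

We next pass from $h$ to $f$. For every ratio $\zeta$ of eigenvalues of $f$ and every moderate $j'\ge1$, the sum $1+\zeta+\dots+\zeta^{j'-1}$ is a unit of $\mathcal O_\tau$. For (4.5) this holds because $|\zeta-1|\ll1$. For $a^q$, a non-unit sum would give $|\zeta^{j'}-1|\ll1$. The choice of $q$ would then give $|\zeta-1|\ll1$, and the sum would be close to $j'$.

By overspill, the same is true for $j'=j$ when $N$ is slow. Modulo the characteristic polynomial of $f$, the determinant for $1,x^j,\dots,x^{(d-1)j}$ is a product of such sums and of powers of eigenvalues. It is therefore a unit. Thus $f$ is a polynomial in $h$ over $\mathcal O_\tau$, and $f$ is absorbed.

Finally, by (4.3), any letter $g$ of rarity $\ll\tau$ is joined to $a$ by a chain of $O(\tau^c)$ letters, where $c<1$. The intermediate letters have rarity at most $\sqrt\tau$, and consecutive letters are $o(1)$ apart. So $a^{-i}(a^{-1}g)a^i$ is a product of $O(\tau^c)$ matrices of the form (4.5). Since
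$$g_q\cdots g_1=a^q\cdot a^{-(q-1)}(a^{-1}g_q)a^{q-1}\cdots(a^{-1}g_1),$$
the second assertion follows from (P). ∎

### 4.4 Approximately Invariant Subspaces

A *section* $\mathcal X$ of *lifetime* $\sigma\gg1$ is a pair of subspaces $F'\subsetneq F$, each of which is moved by at most $e^{-\sigma}$ by every word of rarity at most $\sigma$. We write $Z_{\mathcal X}$ for the orthogonal compression of a matrix $Z$ to $F\ominus F'$. The whole space $\mathcal V$ is a section of any lifetime.

Compress the observed words to $\mathcal X$, replacing those of rarity above $\sigma$ by the identity. This gives products $J_{m,\mathcal X}$, and quantities $\gamma_m(\mathcal X)$ and $\lambda(\mathcal X)$ as in (2.3). For $m\ll\sigma$, with probability $1-o(1)$ no replacement occurs. In that case $J_{m,\mathcal X}$ is within $e^{-\sigma/2}$ of the compression of the full product.

For scales $t\lesssim n\lesssim\sigma$, let $\mathcal X[n,t]$ be the module over $\mathbb F_t$ given by the compressions of the $n$-common words. The first index specifies which words act, and the second specifies the precision. We call $\mathcal X$ *simple at $n$* if $\mathcal X[n,n]$ is simple.

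A composition series of $\mathcal X[n,n]$ lifts to a flag of subspaces. By overspill, its successive quotients are sections of lifetime $\asymp n$ that are simple at $n$. We call them the *factors of $\mathcal X$ at $n$*. If they are $\mathcal U_1,\mathcal U_2,\dots$, then the composition factors of $\mathcal X[n,t]$ are those of the $\mathcal U_i[n,t]$ taken together.

Let $\tau(\mathcal X)$ be the supremum of $1$ and of those $s\le\sigma$ for which some proper nonzero subspace of $\mathcal X$ is moved by at most $e^{-s}$ by all words of rarity at most $s$. The same lifting argument shows that
$$\mathcal X\text{ is simple at }n\lesssim\sigma\quad\text{if and only if}\quad n\gg\tau(\mathcal X).\tag{4.7}$$

When $\tau\ll\sigma$, let $\mathcal H_\tau(\mathcal X)$ be the algebra generated by the compressions of the elements of $\mathcal H_\tau$. By Lemma 4.3, its reduction is the algebra generated by the $\tau$-common words on $\mathcal X[\tau,\tau]$.

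An *$n$-partition* cuts the observed sequence into consecutive *cells*. Their lengths are independent of the chain and of each other, and are uniform on the multiples of $q$ in $[q,n]$. Let $P_1,P_2,\dots$ be the products of the cells on $\mathcal X$.

**Lemma 4.4** *Let $\tau\ll\sigma$, and let $S\subset\mathcal H_\tau(\mathcal X)$ be a finite set containing $I$. There is $N\gg1$ with the following property. Take an $n$-partition with $n$ a power of two in $[\tau/N,\tau]$. Let $T$ be a seminorm, determined by the cells other than the $i$th, with $T\le e^{N\tau}\|\cdot\|$ and $T(P_i)\ge e^{-N\tau}$. Then*
$$\mathrm E\log\max_{h\in S}T(P_ih)\le\mathrm E\log T(P_i)+\tau/N.$$

*Proof.* By overspill, it suffices to obtain the error $o(\tau)$ when $N$ is moderate. Let $y$ and $z$ be the first and last states of the cell, and let $Q$ be its product of the matrices $G$.

The difference of the two logarithms lies between $0$ and $O(\tau)$. We may therefore discard events of probability $o(1)$, and assume that $\rho(y)\le\sqrt\tau$ and that no word in the cell is replaced. Put
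$$T'(Z)=T\big((H(z)^{-1}Z)_{\mathcal X}\big)+e^{-R}\|Z\|,$$
with $R\lesssim\tau$ sufficiently large. This is an $O(\tau)$-norm.

For each $h\in S$ there is $\tilde h\in\mathcal H_\tau$ such that $P_ih$ is within $e^{-\omega}$ of $(H(z)^{-1}QH(y)\tilde h)_{\mathcal X}$, for some $\omega\gg\tau$. We take $\tilde I=I$. Up to an additive constant, the difference is thus at most the nonnegative quantity
$$\log\max_hT'(QH(y)\tilde h)-\log T'(QH(y)).$$

Consider the alternative law under which the length of the cell is uniform on $\{1,\dots,n\}$, the state $z$ is uniform and independent of what precedes it, and the later cells start from $z$. The true law is at most $O(1)$ times this one. Under the alternative law, given the other cells, the last display has mean
$$u_{n,z}\big(y,(\max_hT'^{\,\tilde h})^{H(y)}\big)-u_{n,z}\big(y,T'^{\,H(y)}\big).$$
Take the supremum over $T'$ and integrate over $z$. By (4.2), we may replace $y$ by $y_*$ and delete $H(y)$, with error $o(\tau)$. Applying (4.4) once for each $\tilde h$ completes the proof. ∎

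**Lemma 4.5** *Let $\mathcal X$ have lifetime $\sigma\gtrsim n$.*

*(a) If $\mathcal X$ is simple at $n$, there is $m_0\ll n$ such that $\mathrm E|m^{-1}\log\|J_{m,\mathcal X}\|-\lambda(\mathcal X)|=o(1)$ for all $m\ge m_0$. Up to $o(1)$, the number $\lambda(\mathcal X)$ depends only on the isomorphism class of $\mathcal X[n,n]$.*

*(b) In general, for all sufficiently large $m\ll n$, the number $\gamma_m(\mathcal X)$ is within $o(1)$ of the largest exponent of a factor of $\mathcal X$ at $n$.*

*Proof.* (a) By (4.7), $\mathcal X$ is simple at some $\tau\ll n$. By the density theorem, some finite $S\subset\mathcal H_\tau(\mathcal X)$ spans all matrices over $\mathcal O_\tau$. Hence $\max_{h\in S}|Phv|\ge e^{-o(\tau)}\|P\|$ for all $P$ and all unit vectors $v$.

Fix a unit vector $v_0$ and take a $\tau$-partition. Apply Lemma 4.4 with $T(Z)=|Zv|$, where $v$ is the direction of $P_{i-1}\cdots P_1v_0$. Summing over $i$ shows that $\lambda(\mathcal X)$ times the mean length of a cell is at least $\mathrm E\log\|P_1\|-o(\tau)$. Since $\gamma_j(\mathcal X)\ge\lambda(\mathcal X)$ for every $j$, some $j\in[\tau/2,\tau]$ has $\gamma_j(\mathcal X)=\lambda(\mathcal X)+o(1)$.

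Let $m\gg\tau$. Then $\log\|J_{m,\mathcal X}\|$ is at most $O(\tau)$ plus the sum of the log-norms of consecutive pieces of length $j$. This sum has mean $m\lambda(\mathcal X)+o(m)$ and, by mixing, standard deviation $O(\sqrt{m\tau})$. As $\mathrm E\log\|J_{m,\mathcal X}\|\ge m\lambda(\mathcal X)$, the first assertion follows.

An isomorphism lifts to an invertible matrix over $\mathcal O_n$. By overspill, for some $s\asymp n$ it intertwines all words of rarity at most $s$ to within $e^{-s}$. The two values of $\gamma_m$ therefore agree up to $o(1)$ for large $m\ll n$.

(b) Take $j\ll m\ll n$, with $j$ large enough for (a) to apply to every factor. With probability $1-o(1)$, the product is congruent modulo $\mathfrak m_n$ to a block triangular product whose diagonal blocks are the products on the factors. This gives the lower bound.

For the upper bound, cut the product into pieces of length $j$. Conjugation by a fixed diagonal matrix of log-norm $O(j)$ makes the norm of each piece at most twice the largest norm of its diagonal blocks. Now apply (a). ∎

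### 4.5 Persistence of a Large Component

**Proposition 4.6** *Let $t\lesssim\sigma$ be scales, let $\mathcal X$ be simple at $\sigma$, and let $\mathcal U$ be simple at $t$. Let $W$ be a composition factor of $\mathcal X[\sigma,t]$. Suppose that the restriction of $W$ to $t$-common words has $\mathcal U[t,t]$ as a composition factor, and that $\dim\mathcal U>\frac12\dim W$. Then $\lambda(\mathcal X)\ge\lambda(\mathcal U)-o(1)$.*

*Proof.* We use induction on $\dim\mathcal X$. If $\mathcal X$ is simple at $t$, then $\mathcal X[t,t]\cong\mathcal U[t,t]$ and Lemma 4.5(a) applies. Otherwise take a scale $\tau\asymp\tau(\mathcal X)$. By (4.7), $t\lesssim\tau\ll\sigma$, and the factors $\mathcal U_i$ of $\mathcal X$ at $\tau$ have smaller dimension than $\mathcal X$. From now on all matrices act on $\mathcal X$.

*A projection.* The restriction of $W$ to $\tau$-common words has a composition factor $W'$ whose further restriction contains $\mathcal U[t,t]$. Since $\dim W'>\frac12\dim W$, it occurs only once in $W$.

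By the density theorem, some polynomial $f$ in $\tau$-common words, with coefficients in $\mathcal O_t$, acts as $I$ on $W'$ and as $0$ on every composition factor of $\mathcal X[\tau,t]$ not isomorphic to $W'$. The eigenvalues of $f$ are congruent to $0$ or $1$ modulo $\mathfrak m_t$. Let $\pi$ be the spectral projection for those near $1$. It is a polynomial in $f$ over $\mathcal O_t$.

Call $\mathcal U_i$ *marked* if $\pi$ is nonzero on $\mathcal U_i[\tau,\tau]$. At least one factor is marked. The trace of $\pi$ on a marked factor is congruent to a positive integer modulo $\mathfrak m_\tau$, and hence modulo $\mathfrak m_t$. So $W'$ occurs in $\mathcal U_i[\tau,t]$, and by induction
$$\lambda(\mathcal U_i)\ge\lambda(\mathcal U)-o(1)\quad\text{for every marked }\mathcal U_i.\tag{4.8}$$

On $W$, the projection $\pi$ has rank $\dim W'>\frac12\dim W$. Consequently $\pi B\pi\ne0$ on $W$ for every invertible operator $B$ on $W$. By the density theorem there are polynomials $\pi_{\alpha\beta}=\pi\pi_{\alpha\beta}\pi$ in $\tau$-common words, over $\mathcal O_t$, that act on $\pi W$ as matrix units.

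Let $B$ be a product of one or two words of rarity at most $\sqrt{\tau\sigma}$. For suitable $\alpha,\beta$, the matrix $\widehat B=\pi_{1\alpha}B\pi_{\beta1}$ acts on $W$ as $c_B\pi_{11}$, where $c_B$ is a unit of $\mathcal O_t$. We may take $c_B$ to be the largest of the relevant entries of $B$ in a lifted basis, so that the choice is internal. By uniformity, $|\log|c_B||$ and $\log^+\|\widehat B\|$ have a common bound that is $o(t)$.

Let $r$ be a slow power of two. Rule (P), applied in a basis adapted to $W$, gives the following.

**(Q)** *Any internal product of $r^3$ matrices, each congruent modulo $\mathfrak m_t$ to $\pi$ or to some $\widehat B$, has norm at least $e^{-o(t)}$.*

*Groups of cells.* Put $n=\tau/r^3$. Take the first $r^4$ cells of an $n$-partition and arrange them in $r^3$ consecutive groups of $r$ cells. Their total length has mean $\bar m\asymp r^4n=r\tau$.

Let $\mathcal A$ be the algebra generated by the $\tau$-common words on $\mathcal X[\tau,\tau]$. By overspill, there is $\tau'\asymp\tau$ such that all words of rarity at most $\tau'$ reduce into $\mathcal A$. We may assume that $\tau'$ does not exceed the lifetime of any $\mathcal U_i$. Call the remaining words *rare*.

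A group contains a rare word with probability $O(r^{-2})$. By the bounds on the transition density, it contains two non-adjacent rare words with probability $O(r^{-4})$. So with probability $1-o(1)$ all of the following hold:

- at most $r^2$ groups contain rare words;
- no group contains two non-adjacent rare words;
- no word has rarity above $\sqrt{\tau\sigma}$.

We work on this event.

Choose a finite set $S_0\subset\mathcal H_\tau(\mathcal X)$ that contains $I$ and whose reduction spans $\mathcal A$. Since $r$ is slow, any $Z$ that reduces into $\mathcal A$ is congruent modulo $\mathfrak m_\tau$ to a combination of $S_0$ with coefficients at most $e^{o(n)}\|Z\|$.

For a group with cells $P_1,\dots,P_r$, consider linear combinations of the matrices $h_rP_r\cdots h_1P_1h_0$, where each $h_i$ is a product of two elements of $S_0$. The *cost* of such a combination is the logarithm of the sum of the moduli of its coefficients. For any cell $P$, let $\theta(P)$ be its smallest log-norm on a marked factor.

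First suppose that the group has no rare word. For one factor $\mathcal U_i$ in each marked isomorphism class, take combinations $E^i_{\alpha\beta}$ of $S_0$ that act as matrix units on $\mathcal U_i$ and as zero on the non-isomorphic factors. For each cell $P$, let $P^i_{\alpha\beta}$ be its largest entry on $\mathcal U_i$, and put
$$y_P=\sum_i\frac1{P^i_{\alpha\beta}}\sum_\kappa E^i_{\kappa\alpha}PE^i_{\beta\kappa}.$$
The coefficients of $y_P$ are at most $e^{-\theta(P)+o(n)}$. Modulo $\mathfrak m_\tau$ it is block triangular, with diagonal blocks $I$ on the marked factors and $0$ on the others.

By (P), the product $D=y_{P_r}\cdots y_{P_1}$ has the same form and reduces into $\mathcal A$. In any term of a triangular product, fewer than $d$ factors are off the diagonal. Hence $\log^+\|D\|=O(n)$.

The matrix $\nu=\pi-\pi D\pi$ vanishes on every factor, so $\nu^d\equiv0$ and
$$\pi\equiv(I+\nu+\dots+\nu^{d-1})\,\pi D\pi\pmod{\mathfrak m_\tau}.$$
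Thus $\pi$ is congruent to a combination of cost at most $-\sum_i\theta(P_i)+o(rn)$.

Now suppose that the group contains a rare word. Its product is $P''BP'$, where $B$ consists of one or two words, and $P'$, $P''$ and their inverses reduce into $\mathcal A$. Then
$$\widehat B=(\pi_{1\alpha}P''^{-1})(P''BP')(P'^{-1}\pi_{\beta1})$$
is congruent to a combination of cost $O(rn)$.

*Conclusion.* Multiply the combinations of all the groups and apply (Q). Let $S$ consist of the products of four elements of $S_0$. We obtain
$$\log\max_{h_i\in S}\|P_{r^4}h_{r^4}\cdots P_1h_1\|\ge\sum_{i\le r^4}\theta(P_i)-o(\bar m),\tag{4.9}$$
because the groups with rare words contribute only $O(r^3n)$. Off our event, the left side is at least $-O(\bar m)$ and the right side is at most $O(\bar m)$.

Since $r$ is slow, Lemma 4.5(a) applies to each $\mathcal U_i$ at lengths that are $\ll n$. By (4.8), the left side of (4.9) therefore has mean at least $\bar m\{\lambda(\mathcal U)-o(1)\}$.

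Remove the matrices $h_1,h_2,\dots$ one at a time by Lemma 4.4. At each step the seminorm is the maximum over the insertions that remain. The total error is $r^4\tau/N\ll\bar m$, so
$$\mathrm E\log\|P_{r^4}\cdots P_1\|\ge\bar m\{\lambda(\mathcal U)-o(1)\}.$$
Finally, $\mathcal X$ is simple at $r\tau$ by (4.7). By Lemma 4.5(a), the left side is at most $\bar m\{\lambda(\mathcal X)+o(1)\}$. ∎

### 4.6 Halving the Dimension

We can now finish the argument.

**Theorem 4.7** *Let the chain and the matrices satisfy the assumptions at the start of this section. There is $C=C(d,p,K)$ for which (4.1) holds.*

*Proof.* We continue with the supposed counterexample. For $0\le j\le k$, let $t_j$ be the largest power of two not exceeding $L_{k-j}(\ell)$. These are scales, and $\log t_j\asymp t_{j-1}$.

Choose a scale $\sigma\gg t_k$ so large that $\gamma_m\le\lambda+1/\ell$ for all $m\ge\sqrt\sigma$. By Lemma 4.5(b), every factor of $\mathcal V$ at $\sigma$ has exponent at most $\lambda+o(1)$.

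By (4.3), every word is within $e^{O(1)}t_j^{-c}$ of a word of rarity at most $\sqrt{t_j}$. This distance lies in $\mathfrak m_{t_{j-1}}$. Consequently
$$\mathcal V[\sigma,t_{j-1}]\text{ and }\mathcal V[t_j,t_{j-1}]\text{ have the same submodules.}\tag{4.10}$$

We prove the following by induction on $j$. *Let $W$ be a composition factor of $\mathcal V[\sigma,t_j]$ with $\dim W<2^{j+1}$. If $\mathcal U$ is simple at $t_j$, and $\mathcal U[t_j,t_j]$ occurs in the restriction of $W$ to $t_j$-common words, then $\lambda(\mathcal U)\le\lambda+o(1)$.*

Suppose first that $\dim\mathcal U>\frac12\dim W$, as is always the case when $j=0$. The module $W$ occurs in $\mathcal X[\sigma,t_j]$ for some factor $\mathcal X$ of $\mathcal V$ at $\sigma$. Proposition 4.6 gives the claim.

Otherwise $\dim\mathcal U<2^j$. By Lemma 4.5(b), $\mathcal U$ has a factor $\mathcal U'$ at $t_{j-1}$ with $\lambda(\mathcal U')\ge\lambda(\mathcal U)-o(1)$. The module $\mathcal U'[t_{j-1},t_{j-1}]$ occurs in the restriction of some composition factor of $\mathcal U[t_j,t_{j-1}]$. That factor has dimension less than $2^j$. By (4.10), it extends to a composition factor of $\mathcal V[\sigma,t_{j-1}]$. The induction hypothesis therefore applies to $\mathcal U'$.

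Since $d<2^{k+1}$, every factor of $\mathcal V$ at $t_k$ has exponent at most $\lambda+o(1)$. By Lemma 4.5(b), $\gamma_m\le\lambda+o(1)$ for some $m\ll t_k\le\ell$. Subadditivity gives $\gamma_\ell\le\lambda+o(1)$, which contradicts $\gamma_\ell-\lambda>\mu$. ∎

## 5 Examples and the Minimax Rate

The examples combine two known effects. Weak coupling of two neutral modes raises the exponent by a logarithmic amount (Derrida and Hilhorst [1983], Daido [1984]). A rare matrix that sends a fast direction to a slow one lowers it (Kifer [1982]). Bocker-Neto and Viana [2017] used small shears to produce the second effect.

Our construction places two nearly equal systems at a very small angle to each other. A very small shear then carries one onto the other. A smooth function can confine such a shear to a very rare event, and the construction can be repeated.

Let $(z_t)$ be a stationary Markov chain on $[0,1]$ with transition density bounded above and below. For a matrix function $A$, define $\gamma_\ell(A)$ and $\lambda(A)$ from the products of the $A(z_t)$. As in Section 2, $s$ is the order of smoothness.

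**Proposition 5.1** *Fix $k\ge1$. For every sufficiently small $\mu$, there are smooth functions $A^\pm:[0,1]\to GL_{2^k}(\mathbb R)$ and numbers $\theta\in[0,2]$, $\eta$ and $\ell$ such that:*

*(a) $\|A^\pm\|_{C^s}\le C$, and each $A^\pm(z)$ is within $C\mu$ of an upper triangular matrix with diagonal entries in $[e^{-1},e]$;*

*(b) $\|A^+-A^-\|_{C^s}\le C\eta$, $\;L_k(1/\eta)\ge c/\mu$ and $\ell\le\log^4(1/\eta)$;*

*(c) $\lambda(A^+)\ge\theta-C\mu^2$, $\;\gamma_\ell(A^+)\le\theta+C\mu^2$ and $\gamma_\ell(A^-)\le\theta-c\mu$.*

*Proof.* For $k=1$, put $\xi(z)=z-\mathrm Ez_0$ and
$$A^-=\begin{pmatrix}e^\xi&0\\0&e^{-\xi}\end{pmatrix},\qquad A^+=\begin{pmatrix}e^\xi&\eta\\\eta&e^{-\xi}\end{pmatrix},$$
with $\eta=e^{-1/\mu}$, $\ell=\lfloor\mu^{-4}\rfloor$ and $\theta=\lambda(A^+)$.

Let $S_j=\xi(z_1)+\dots+\xi(z_j)$. Because the transition density is positive, $\xi$ is not a coboundary. So $\mathrm E|S_j|$ is of exact order $\sqrt j$, and in particular $\gamma_\ell(A^-)\le C\mu^2$.

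In a product of the matrices $A^+$, follow the better diagonal entry through each block of length $j$, switching between blocks when necessary. This gives $j\theta\ge\mathrm E|S_j|-\mu^{-1}-1$. Taking $j$ to be a large multiple of $\mu^{-2}$ shows that $\theta\ge c\mu$.

All entries of $A^+$ lie in $[\eta,e]$. Hence products of these matrices satisfy $\|P'P\|\ge c\eta\|P'\|\|P\|$. It follows that $\gamma_\ell(A^+)\le\theta+C/(\mu\ell)$, which completes the case $k=1$.

Now suppose that the result holds for $k$, and put $\delta=\eta^{1/s}$. Take a smooth function $\beta$ with values in $[0,1]$, supported in $[0,3\delta]$ and equal to one on $[\delta,2\delta]$, such that $\|\beta\|_{C^s}\le C/\eta$. For $0\le\zeta\le1$, define
$$A_\zeta=\begin{pmatrix}I&0\\-\zeta\eta\beta I&I\end{pmatrix}\begin{pmatrix}A^-&(A^+-A^-)/\eta\\0&A^+\end{pmatrix}.$$
These functions satisfy (a), and $\|A_\zeta-A_1\|_{C^s}\le C(1-\zeta)$. Relative to the subspaces $\{(v,\eta v)\}$ and $\{(v,0)\}$, the matrix $A_\zeta$ becomes
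$$\begin{pmatrix}(1-\zeta\beta)I&-\zeta\beta I\\\zeta\beta I&(1+\zeta\beta)I\end{pmatrix}\begin{pmatrix}A^+&0\\0&A^-\end{pmatrix}.\tag{5.1}$$
The change of basis has condition number at most $C/\eta$.

Put $\ell'=\lceil1/\delta\rceil$, and let $\theta^+>\theta^-$ be the two upper bounds in (c). Define
$$Z_t=\max_\pm\,\max_{0\le j\le\ell'}\big\{\log\|A^\pm(z_{t+j-1})\cdots A^\pm(z_t)\|-j\theta^\pm\big\}\ge0.$$
Cut these products into pieces of length $\ell$ and use the maximal inequality for geometrically mixing sums. This gives $\mathrm EZ_t\le C\sqrt{\ell\ell'}$. By the density bounds, the same holds conditionally on the states before time $t$. By (b), both $\sqrt{\ell\ell'}$ and $\log(1/\eta)$ are at most $\mu^2\ell'$ when $\mu$ is small.

Call $t$ *exceptional* if $z_t\le3\delta$. Expand a product of $\ell'$ matrices (5.1) according to the block used between successive exceptional times. This gives
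$$\log\|A_\zeta(z_{\ell'-1})\cdots A_\zeta(z_0)\|\le\ell'\theta^++\log(C/\eta)+Z_0+\sum_{t\text{ exceptional}}(Z_{t+1}+C).\tag{5.2}$$
The expected number of exceptional times is at most $C$. Hence $\gamma_{\ell'}(A_\zeta)\le\theta+C\mu^2$.

With probability at least $c$, there is exactly one exceptional time, it lies in the middle third, and $\beta=1$ there. If $\zeta=1$, the upper left block of (5.1) vanishes at that time. Every surviving term then uses $A^-$ for about a third of the time or more, so (5.2) improves by $c\mu\ell'$. Therefore $\gamma_{\ell'}(A_1)\le\theta-c\mu$, with a smaller $c$.

It remains to find a value of $\zeta$ very near one at which the exponent is restored. Put $\eta'=\exp(-\delta^{-1/2})$. Every polynomial $f$ of degree at most $N$ satisfies
$$\frac1{\eta'}\int_{1-\eta'}^1\log|f(\zeta)|\,d\zeta\ge\log|f(0)|-N\log(C/\eta'),$$
as can be checked for each linear factor.

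The entries of a product of the $A_\zeta$ are polynomials in $\zeta$, of degree at most the number of exceptional times. Apply the inequality to the entry that is largest at $\zeta=0$. Take expectations and let the length tend to infinity. Some $\zeta\in[1-\eta',1]$ then satisfies
$$\lambda(A_\zeta)\ge\lambda(A_0)-C\delta\log(C/\eta')\ge\lambda(A^+)-\mu^2.$$

Take $A_\zeta$ and $A_1$ as the new $A^+$ and $A^-$, with the parameters $\theta$, $\eta'$ and $\ell'$. Condition (b) holds because
$$L_{k+1}(1/\eta')=L_k(\eta^{-1/(2s)})\ge c/\mu.\qquad∎$$

Combining these examples with Sections 3 and 4 gives our main result.

**Theorem 5.2** *Let $p\ge3$ and $s\ge2$, let $\phi$ satisfy (i), and let $K\ge K_0(p,s,\phi)$. Put $k_-=\lfloor\log_2(p-1)\rfloor$ and $k_+=\lfloor\log_2p\rfloor$. For each of the classes (2.1) and (2.2) there is $c>0$ such that, for all large $\ell$ and $n$,*
$$\frac c{L_{k_--1}(\ell)}\le B_\ell\le L_{k_+}(\ell)^{-c},\qquad\qquad\frac c{L_{k_-}(n)}\le R_n\le L_{k_++1}(n)^{-c}.$$
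*The estimator of Section 3 attains the upper bound on $R_n$. Moreover, for each large $n$ the class contains one system with $\lambda\ge c/L_{k_-}(n)$ and one with $\lambda\le-c/L_{k_-}(n)$, such that the total variation distance between the laws of their samples tends to zero.*

*Proof.* The upper bounds follow from Theorem 4.7 and (3.1).

For the lower bounds, apply Proposition 5.1 with $k=k_-$ to the chain $z_{t+1}=\{z_t/2+\epsilon_{t+1}\}$. Multiply both $A^\pm$ by a common bounded scalar, chosen so that $\lambda(A^+)\ge c\mu$ and $\lambda(A^-)\le-c\mu$.

Write the state as $(y,y',z)$, where $y$ has $2^k$ coordinates, $z$ has one, and $y'$ holds any that remain. Put
$$M^\pm(y,y',z)=(A^\pm(z)y,\ y'/2,\ z/2).$$
These maps satisfy (ii) and (iii). Their Jacobians are block triangular, so the largest exponents are $\max\{\lambda(A^\pm),-\log2\}$.

For (2.2), use (a) to write $A^\pm=(I-\mathsf L^\pm)^{-1}\mathsf U^\pm$. Here $\mathsf L^\pm$ is strictly lower triangular, and $\mathsf U^\pm$ is upper triangular with diagonal bounded away from zero. Both are bounded in $C^s$, and they change by at most $C\eta$ with the sign. Within each period, update the coordinates in the order $y,y',z$, using
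$$y_i^{\rm new}=\sum_{j<i}\mathsf L^\pm_{ij}(\{z\})\{y^{\rm new}_j\}+\sum_{j\ge i}\mathsf U^\pm_{ij}(\{z\})\{y_j\}+\epsilon .$$
Update $y'$ and $z$ as before. This is a system (2.2) whose Jacobian over one period has the same diagonal blocks.

In both models the two regression functions differ by at most $C\eta$. Finite Fisher information therefore gives the two sample laws a Hellinger affinity of at least $(1-C\eta^2)^n$. Take $\mu=c/L_k(n)$, with $c$ small enough that $\eta\le1/n$. The affinity then tends to one. This proves the last assertion and, by Le Cam's two-point argument, the lower bound on $R_n$.

Finally, given a horizon $\ell$, take $\mu=c/L_{k-1}(\ell)$, with $c$ small enough that $\log(1/\eta)$ exceeds a large multiple of $\ell$. Then
$$\gamma_\ell(A^-)\ge\gamma_\ell(A^+)-C^\ell\eta\ge\lambda(A^+)-\sqrt\eta\ge0.$$
The system built from $A^-$ thus has $\gamma_\ell\ge0$ and $\lambda\le-c\mu$. ∎

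In practical terms, a guarantee of accuracy $\mu$ requires a sample of at least $k_-$ iterated exponentials of $c/\mu$. A sample of $k_++1$ iterated exponentials of $\mu^{-C}$ is enough. The same bounds apply to deciding whether $\lambda\ge\mu$ or $\lambda\le-\mu$.

The periodicity in (2.2) can be hidden when the noise is bounded, which (i) allows. Add to $x_t$ a large integer multiple of $t\bmod p$. The fractional parts are unchanged, and the season can now be read from $x_t$. The lower bounds therefore also hold for time-homogeneous scalar autoregressions on the line with such noise and piecewise smooth regression functions.

There is also a consequence for matrix products alone.

**Corollary 5.3** *Let $d\ge2$ and $k=\lfloor\log_2d\rfloor$, and let $K$ be large. Let $\omega(\varepsilon)$ be the supremum of $|\lambda(G)-\lambda(G')|$ over pairs satisfying the assumptions of Section 4, driven by the same chain, with $\sup\|G-G'\|\le\varepsilon$. For small $\varepsilon$,*
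$$c/L_k(1/\varepsilon)\le\omega(\varepsilon)\le L_{k+1}(1/\varepsilon)^{-c}.$$
*The lower bound holds even for independent matrices.*

*Proof.* We have $|\gamma_\ell(G)-\gamma_\ell(G')|\le C^\ell\varepsilon$. Apply Theorem 4.7 with $\ell$ a small multiple of $\log(1/\varepsilon)$. For the lower bound, use Proposition 5.1 with independent uniform $z_t$, and fill any remaining dimensions with $I/2$. ∎

## 6 Summary and Conclusions

For the systems considered here, one horizon serves for the whole class, and averaged LLEs estimate the global exponent uniformly, with no condition on the spectrum. The price is a tower of exponentials whose height is the binary logarithm of the dimension, up to a bounded error.

Both bounds turn on the same threshold. A rare event can destroy the growth of a component that fills half of the space, but not that of a component filling more than half. Since an LLE of fixed horizon is estimable at a polynomial rate, these results give a precise reason for the preference of Lu and Smith [1997] for local exponents.

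The lower bounds are worst-case statements, and individual systems may be far easier. Three questions remain open. The height of the tower is determined only to within one or two levels. The constant in Theorem 4.7 comes from a compactness argument and is not explicit. Finally, we do not know whether the tower is needed for smooth maps of the torus, or for time-homogeneous scalar autoregressions with Gaussian noise.

## References

Avila, A., Eskin, A. and Viana, M. [2023] *Continuity of the Lyapunov exponents of random matrix products*, arXiv:2305.06009.

Barrientos, P. G. [2026] *Pointwise Hölder continuity of Lyapunov exponents of random matrix products*, arXiv:2610.12698.

Ben-David, S., Pál, D. and Shalev-Shwartz, S. [2009] *Agnostic online learning*, Proc. 22nd Conference on Learning Theory.

Bocker-Neto, C. and Viana, M. [2017] *Continuity of Lyapunov exponents for random two-dimensional matrices*, Ergodic Theory Dynam. Systems **37**, 1413–1442.

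Daido, H. [1984] *Coupling sensitivity of chaos*, Prog. Theor. Phys. **72**, 853–856.

Derrida, B. and Hilhorst, H. J. [1983] *Singular behaviour of certain infinite products of random 2×2 matrices*, J. Phys. A **16**, 2641–2654.

Duarte, P., Klein, S. and Santos, M. [2019] *A random cocycle with non Hölder Lyapunov exponent*, Discrete Contin. Dyn. Syst. **39**, 4841–4861.

Ellner, S., Gallant, A. R., McCaffrey, D. and Nychka, D. [1991] *Convergence rates and data requirements for Jacobian-based estimates of Lyapunov exponents from data*, Physics Letters A **153**, 357–363.

Furstenberg, H. and Kifer, Y. [1983] *Random matrix products and measures on projective spaces*, Israel J. Math. **46**, 12–32.

Goldblatt, R. [1998] *Lectures on the Hyperreals*, Springer, New York.

Kifer, Y. [1982] *Perturbations of random matrix products*, Z. Wahrsch. Verw. Gebiete **61**, 83–95.

Littlestone, N. [1988] *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning **2**, 285–318.

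Liu, Y. and Viana, M. [2026] *Regularity of Lyapunov exponents at one-point Lyapunov spectra: the semisimple case*, arXiv:2605.16718.

Lu, Z.-Q. and Smith, R. L. [1997] *Estimating local Lyapunov exponents*, Fields Institute Communications **11**, 135–151.

Malheiro, E. C. and Viana, M. [2015] *Lyapunov exponents of linear cocycles over Markov shifts*, Stoch. Dyn. **15**, 1550020.

McCaffrey, D., Ellner, S., Gallant, A. R. and Nychka, D. [1992] *Estimating the Lyapunov exponent of a chaotic system with nonparametric regression*, J. Amer. Statist. Assoc. **87**, 682–695.

Rakhlin, A., Sridharan, K. and Tewari, A. [2015] *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields **161**, 111–153.

Shintani, M. and Linton, O. [2004] *Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos*, J. Econometrics **120**, 1–33.

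Tall, E. H. Y. [2026] *Log-Hölder continuity at zero Lyapunov gap for finite state Markov GL(2)-cocycles*, arXiv:2608.22157.

Tall, E. H. Y. and Viana, M. [2020] *Moduli of continuity for the Lyapunov exponents of random GL(2)-cocycles*, Trans. Amer. Math. Soc. **373**, 1343–1383.

Whang, Y.-J. and Linton, O. [1999] *The asymptotic distribution of nonparametric estimates of the Lyapunov exponent for stochastic time series*, J. Econometrics **91**, 1–42.
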